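# Counterexamples and a Sharp Convergence Threshold for the Decentralized Riemannian Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) stated a global convergence theorem for DRCGD, a decentralized Fletcher–Reeves method on the Stiefel manifold $\mathrm{St}(d,r)$. It assumes line-search conditions at every agent and a bound $C$ on the conjugate parameters. One of their proofs also assumes that gossip lengthens each search direction by a factor of at most $\kappa=1$. We determine how far these two constants can be relaxed.

For $r\ge3$, $d\ge r+5$ and all $C,\kappa>1$, we construct $C^\infty$ problems on which the line-search conditions hold at every step, yet the global gradient is eventually bounded away from zero. The construction works on every connected network of at least two agents, with any number of gossip rounds and any slowly diminishing step sizes. Conversely, if the iterates remain near consensus and enough gossip rounds are used, the line-search conditions and $\min\{C,\kappa\}\le1$ give convergence along a subsequence. Without the line-search conditions, no nonincreasing step-size schedule in $(0,1]$ gives a dimension-free rate better than $1/\log K$, even for $C=\kappa=1$.

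## 1 Introduction

In decentralized optimization, $n$ agents with private functions $f_i$ minimize their average by exchanging messages with neighbors. With orthogonality constraints, the problem is

$$\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n\in\mathcal M:=\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}.$$

Gradient methods for this problem have rate $\mathcal O(1/\sqrt K)$ in the squared gradient norm, and gradient tracking improves this to $\mathcal O(1/K)$ (Chen et al., 2021; Deng & Hu, 2023).

For a single agent, the Fletcher–Reeves method converges under the strong Wolfe conditions (Al-Baali, 1985). This extends to manifolds when the vector transport does not increase norms (Sato & Iwai, 2015; Sato, 2022). Chen et al. (2024) introduced the decentralized version DRCGD, in which agents gossip both their iterates and their search directions, and stated that it converges globally.

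Wang et al. (2024) questioned that analysis, citing the behavior of locally computed conjugate parameters, and proposed a Euclidean method with gradient tracking. They also recall that Fletcher–Reeves can fail with a constant step. Lucambio Pérez & Prudente (2026) exhibit failures of Fletcher–Reeves in vector optimization, which is a different iteration. We know of no earlier example in which DRCGD fails while its line-search hypotheses hold.

This paper makes three contributions.

1. **A counterexample on every network.** For $r\ge3$ and $d\ge r+5$, the convergence theorem is false under its stated hypotheses, for every $C>1$. It remains false if the additional norm inequality in its proof eventually holds up to any factor $\kappa>1$ (Theorem 1).
2. **A matching positive result.** Under the line-search conditions, near consensus and with enough gossip, either $C\le1$ or $\kappa\le1$ suffices (Theorem 2). This needs a new proof even when $\kappa=1$.
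3. **A lower bound for every nonincreasing schedule.** DRCGD prescribes its steps and performs no line search. Run in this way, it can need $\exp(\Omega(1/\epsilon))$ iterations in high dimension to reach squared gradient norm $\epsilon$ (Theorem 3).

Both constructions prescribe a trajectory and then fit a function to it. This technique comes from the examples of Powell (1984) and Dai (2002), and from lower bounds such as those of Drori & Shamir (2020).

## 2 Preliminaries

### 2.1 Notation

Inner products and norms are Euclidean (Frobenius) unless marked otherwise. We write $f=\frac1n\sum_if_i$. The letters $B$ and $c$ denote positive constants that may change from line to line. The diameter of $\mathcal M$ is $\zeta\ge2$.

### 2.2 Riemannian manifold

Let $\mathcal P_{\mathcal M}$ be the nearest-point projection. The tangent projection and Riemannian gradient are

$$\mathcal P_{T_x\mathcal M}(y)=y-\tfrac12x(x^\top y+y^\top x),\qquad \operatorname{grad}f(x)=\mathcal P_{T_x\mathcal M}\nabla f(x).$$

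For $\gamma\in(0,1)$, the map $\mathcal P_{\mathcal M}$ is $(1-\gamma)^{-1}$-Lipschitz on the points within distance $\gamma$ of $\mathcal M$ (see Chen et al., 2024, Section 3).

Fix any smooth retraction $\mathcal R$, and put $\mathscr T_\xi(\eta)=\mathrm D\mathcal R_x(\xi)[\eta]$. By compactness, $\|\mathscr T_\xi(\eta)-\eta\|\le B\|\xi\|\|\eta\|$ for $\|\xi\|\le1$.

**Lemma 1.** Let $V_1,\dots,V_r$ be mutually orthogonal subspaces of $\mathbb R^d$. On matrices whose $j$-th column lies in $V_j$, both projections act column by column. The map $\mathcal P_{\mathcal M}$ normalizes the columns if none is zero. The map $\mathcal P_{T_x\mathcal M}$ removes from each column its component along the corresponding column of $x$.

*Proof.* For such matrices, $y^\top y$ and $x^\top y$ are diagonal. Use $\mathcal P_{\mathcal M}(y)=y(y^\top y)^{-1/2}$ and the formula above. ∎

## 3 Consensus problem on the Stiefel manifold

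**Assumption 1.** The network is connected and $n\ge2$. The mixing matrix $W$ is symmetric and doubly stochastic, and is positive exactly on the diagonal and on the edges.

Thus the eigenvalues of $W$ lie in $(-1,1]$, and its second largest singular value satisfies $\sigma_2<1$. With $t$ gossip rounds per iteration, we write $w_{ij}=(W^t)_{ij}$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le L_f$ on $\mathcal M$.

Then $\operatorname{grad}f_i$ is Lipschitz on $\mathcal M$ with constant $L_g=L+2L_f$ (Chen et al., 2024, Lemma 1). For a fixed $\gamma\in(0,1)$, define

$$\hat x=\frac1n\sum_ix_i,\qquad \bar x=\mathcal P_{\mathcal M}(\hat x),\qquad \mathcal N=\{\mathbf x:\|\hat x-\bar x\|\le\gamma/2\}.$$

The disagreement at time $k$ is $D_k=\max_{i,j}\|x_{i,k}-x_{j,k}\|$.

## 4 Decentralized Riemannian conjugate gradient method

### 4.1 The algorithm

Write $g_{i,k}=\operatorname{grad}f_i(x_{i,k})$ and $m_{i,k}=\sum_jw_{ij}\eta_{j,k}$. DRCGD starts from $\eta_{i,0}=-g_{i,0}$ and iterates

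$$
\begin{aligned}
x_{i,k+1}&=\mathcal P_{\mathcal M}\Big(\sum_jw_{ij}x_{j,k}+\alpha_k\eta_{i,k}\Big),\\
\beta_{i,k+1}&=\|g_{i,k+1}\|^2/\|g_{i,k}\|^2,\\
\eta_{i,k+1}&=-g_{i,k+1}+\beta_{i,k+1}\mathcal P_{T_{x_{i,k+1}}\mathcal M}(m_{i,k}).
\end{aligned}\tag{1}
$$

**Assumption 3.** The steps $\alpha_k>0$ are nonincreasing, $\alpha_k\to0$, and $\alpha_{k+1}/\alpha_k\to1$.

**Definition 1.** Fix $0<c_1<c_2<1/2$. A run of (1) is *admissible* if, for all $i$ and $k$, we have $g_{i,k}\ne0$, $\mathbf x_k\in\mathcal N$, and

$$f_i(x_{i,k+1})\le f_i(x_{i,k})+c_1\alpha_k\langle g_{i,k},\eta_{i,k}\rangle,\tag{2}$$

$$|\langle g_{i,k+1},m_{i,k}\rangle|\le|\langle g_{i,k+1},\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k})\rangle|\le c_2|\langle g_{i,k},\eta_{i,k}\rangle|.\tag{3}$$

These inequalities are the Armijo condition, the "extended assumption" and the strong Wolfe condition of Chen et al. (2024). We call them the *line-search conditions*. That paper requires only $\mathbf x_0\in\mathcal N$, whereas Definition 1 requires $\mathbf x_k\in\mathcal N$ throughout.

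The two constants under study enter through

$$\beta_{i,k}\le C\quad\text{for all }i\text{ and all }k\ge1,\tag{4}$$

$$\|m_{i,k}\|\le\kappa\|\eta_{i,k}\|\quad\text{for all }i\text{ and all sufficiently large }k.\tag{5}$$

Theorem 1 of Chen et al. (2024) allows any $C$ and concludes that $\liminf_k\|\operatorname{grad}f(\bar x_k)\|=0$. Inequality (5) appears in none of their theorem statements. It is assumed, with $\kappa=1$ and at every step, inside the proof of their Theorem 3.

### 4.2 Convergence analysis

Call a $C^\infty$ function $\varphi$ *regular* if the first columns of its critical points on $\mathcal M$ form a nowhere dense subset of the unit sphere. Every Morse function is regular.

**Theorem 1 (Failure of global convergence).** Let $r\ge3$ and $d\ge r+5$. Fix any $W$ and $(\alpha_k)$ satisfying Assumptions 1 and 3. Fix any $t\ge1$, $C>1$, $\kappa>1$ and $\ell>0$, and any regular $\varphi$.

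There are $C^\infty$ functions $f_i$ with $L_g\le\ell$, whose average is a positive multiple of $\varphi$ on $\mathcal M$, and an initial point with the following property. The run is admissible, satisfies (4) and (5), and has

$$\liminf_{k\to\infty}\|\operatorname{grad}f(\bar x_k)\|>0,\qquad \liminf_{k\to\infty}D_k>0.$$

Every agent also satisfies Zoutendijk's condition $\sum_k\langle g_{i,k},\eta_{i,k}\rangle^2/\|\eta_{i,k}\|^2<\infty$. For $n=2$, one can have $f_1=f_2$ instead of prescribing the average.

*Proof.* See Appendix A. ∎

Because the schedule, $t$ and $\ell$ are arbitrary, the example can meet all the restrictions on $t$ and $\alpha_k$ in the lemmas of Chen et al. (2024).

The mechanism is as follows. Choose $\xi\in\mathbb R^n$ with $|(W^t\xi)_i|<|\xi_i|$ for all $i$. Let the agents circle slowly, with speeds proportional to $1+(-1)^k\delta\xi_i$. To leading order, maintaining this motion requires

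$$\beta_{i,k}\,\beta_{i,k+1}=\frac{1-\delta^2\xi_i^2}{1-\delta^2(W^t\xi)_i^2}<1 .$$

Every local gradient therefore decays geometrically, while the motion and the disagreement persist.

**Theorem 2 (Convergence).** Suppose that Assumptions 1–3 hold and

$$\sqrt n\,\sigma_2^t\le\frac{\gamma(1-\gamma)}{4\zeta(C+1)^2}.\tag{6}$$

Consider an admissible run satisfying (4), and put $\mathcal E_k=\|\operatorname{grad}f(\bar x_k)\|^2+D_k^2$.

1. If $C\le1$, then $\mathcal E_k\to0$ and $\mathcal E_k=\mathcal O\big(\alpha_k+1/\sum_{j\le k}\alpha_j\big)$.
2. If (5) holds with $\kappa\le1$, then $\liminf_k\mathcal E_k=0$.

*Proof.* See Appendix B. ∎

Part 2 does not follow from the published argument, which has two gaps. The proof of its Lemma 4 replaces $\sum_jw_{ij}\eta_j$ by $\sum_j(w_{ij}-\frac1n)\eta_j$, thereby dropping the mean direction. That lemma asserts that the directions are bounded, whereas $\|\eta_{i,k}\|\to\infty$ in our example. The final step also treats the agents' separate lower limits as simultaneous.

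Theorems 1 and 2 together locate the threshold.

**Corollary 1.** Let $r\ge3$ and $d\ge r+5$, and suppose that Assumptions 1 and 3 and inequality (6) hold. The conclusion $\liminf_k\|\operatorname{grad}f(\bar x_k)\|=0$ holds for all problems satisfying Assumption 2 and all admissible runs satisfying (4) and (5) if and only if $\min\{C,\kappa\}\le1$.

For $\alpha_k\asymp k^{-1/2}$ and $C\le1$, Theorem 2 gives the rate $\mathcal O(1/\sqrt k)$. This guarantee is conditional, since nothing in (1) enforces (2) or (3). The next theorem shows what happens without them.

**Theorem 3 (Lower bound for prescribed steps).** There is a universal $c>0$ with the following property. For every $K\ge2$ and every sequence $1\ge\alpha_0\ge\alpha_1\ge\dots>0$, there are $r$, a point $x_0\in\mathrm{St}(2r,r)$, and a function $f$ with $L\le1$, $L_f\le1$ and $\sup f-\inf f\le1$, such that DRCGD with $f_i=f$ and $x_{i,0}=x_0$ satisfies

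$$\|\operatorname{grad}f(\bar x_k)\|^2=\frac{c}{\log K}\qquad(0\le k\le K)$$

on every network. Up to time $K$, this run has $\beta_{i,k}=1$ and $m_{i,k}=\eta_{i,k}$.

*Proof.* See Appendix C. ∎

## 5 The eigenvector problem

Let $\varphi(x)=-\frac12\operatorname{tr}(x^\top Ax)$, where the symmetric matrix $A$ has more than $r$ distinct eigenvalues. The columns of a critical point span an $r$-dimensional invariant subspace. Its first column is therefore orthogonal to some eigenspace of $A$, so $\varphi$ is regular.

The synthetic experiment of Chen et al. (2024) has $d=10$, $r=5$ and ten distinct eigenvalues, so Theorem 1 applies to its global objective. Multiplying all $f_i$ by a constant and dividing the steps by that constant leaves the iterates unchanged. Hence this objective has a smooth splitting on which an admissible run fails, with $\alpha_k=a/\sqrt{k+1}$ for some $a>0$. The local functions in the splitting are not quadratic.

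## 6 Conclusion

In the setting of Corollary 1, local line-search conditions guarantee convergence of DRCGD exactly when $C\le1$ or $\kappa\le1$. Without those conditions, no nonincreasing schedule in $(0,1]$ gives a polynomial dimension-free rate. We have not settled whether the counterexample extends to $r\le2$ or to quadratic local functions, or whether (6) can be weakened.

## A Proof of Theorem 1

### A.1 Setting

Let $e_1,\dots,e_d$ be an orthonormal basis, to be chosen in Section A.3. Assign the columns to subspaces as follows.

- Column 1 lies in $\operatorname{span}(e_1,e_2)$ and performs the prescribed motion.
- Column 2 lies in $\operatorname{span}(e_3,\dots,e_6)$ and carries all gradients after time $0$.
- Column 3 lies in $\operatorname{span}(e_7,e_8)$ and separates the initial points from later ones.
- Column $j\ge4$ is fixed at $e_{j+5}$.

By Lemma 1, once the gradients and the $\beta_{i,k}$ are given, the columns evolve independently. We choose small parameters in the order $\vartheta_0,G,\tau,\varepsilon$.

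Two-color a spanning tree, with classes $S\ni1$ and $S'\ni2$ after relabeling. Every agent has a neighbor in the other class. The vector $\xi$ equal to $1$ on $S$ and $-1$ on $S'$ therefore satisfies

$$|(W^t\xi)_i|<|\xi_i|\quad\text{for all }i.\tag{7}$$

Perturb $\xi$, keeping (7), so that $z=(I+W^t)^{-1}\xi$ has distinct entries.

The third column starts at angle $\vartheta_0=\gamma/20$ on $S$ and $-\vartheta_0$ on $S'$. Its search direction is always zero. Hence, for $k\ge1$, its angle lies in $[-\vartheta_1,\vartheta_1]$ for some $0\le\vartheta_1<\vartheta_0$. Put $\rho_0=\frac23\sin\frac{\vartheta_0-\vartheta_1}2$. Each initial point is at distance at least $3\rho_0$ from every later iterate and from the initial point of the other class.

### A.2 The first column

Let $e(\theta)=e_1\cos\theta+e_2\sin\theta$. Write the first columns of $x_{i,k}$ and $\alpha_k\eta_{i,k}$ as $e(\theta_{i,k})$ and $v_{i,k}e'(\theta_{i,k})$. Put $\mu_{i,k+1}=\beta_{i,k+1}\alpha_{k+1}/\alpha_k$. If the angles are close together and $g_{i,k+1}$ has zero first column, (1) becomes

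$$\theta_{i,k+1}=\theta_{i,k}+\arctan\frac{v_{i,k}+\sum_jw_{ij}\sin(\theta_{j,k}-\theta_{i,k})}{\sum_jw_{ij}\cos(\theta_{j,k}-\theta_{i,k})},\tag{8}$$

$$v_{i,k+1}=\mu_{i,k+1}\sum_jw_{ij}\cos(\theta_{i,k+1}-\theta_{j,k})\,v_{j,k}.\tag{9}$$

We may prescribe the angles, then solve (8) for $v$ and (9) for $\beta$. If all angle differences involved are $\mathcal O(s)$, then

$$v_{i,k}=\theta_{i,k+1}-\sum_jw_{ij}\theta_{j,k}+\mathcal O(s^3).\tag{10}$$

Take a large even integer $N$, and set

$$s=2\pi/N=\tau^6,\qquad \delta=\tau^5 .$$

**The first two steps.** Let $\theta_{i,0}=0$. On $S$, set $v_{i,0}=\alpha_0G$ and $\beta_{i,1}=\varepsilon^2/G^2$. On $S'$, set $v_{i,0}=0$ and $\beta_{i,1}=b\in(0,1)$. For now take $\varepsilon=0$.

On $S$ we obtain $0<\theta_{i,2}<\theta_{i,1}=\arctan(\alpha_0G)$. On $S'$ we obtain $0=\theta_{i,1}<\theta_{i,2}$, with $\theta_{i,2}$ strictly increasing in $b$. Choose $b$ so that the two classes share no angle at times $1$ and $2$. All these angles are $\mathcal O(G)$. Since $v_{i,1}>0$ on $S'$, the sum in (9) for $k=1$ is positive for every agent.

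**Approaching consensus.** Choose $k_0\ge3$ with $\alpha_k/\alpha_{k+1}\le\sqrt C$ for $k\ge k_0$. From time $2$, give all agents the speed

$$v_{i,k}=s\max\{1,\alpha_k/\alpha_{k_0}\}.$$

With a common speed, the map (8) preserves consensus and commutes with common rotations. Its Jacobian at consensus and zero speed is $W^t$. For small $G$ and $\tau$, it therefore contracts the deviation from the mean angle by a fixed factor.

For small $G$ and $\tau$, all cosines in (9) also exceed $C^{-1/2}$. This gives $0<\beta_{i,k}<C$ for $k\ge3$. The same holds for $k=2$, because $\beta_{i,2}\to0$ as $\tau\to0$. Continue until a time $k_1>k_0$ such that the agents' angles differ by at most $s^3$ at each of the times $k_1-1$ and $k_1$.

**The oscillation.** Choose $\theta_*$ with $|\theta_{i,k_1}-\theta_*-sk_1|<2s^3$ for all $i$. For $k>k_1$, prescribe

$$\theta_{i,k}=\theta_*+s\big(k-(-1)^k\delta z_i\big)+s^3/k.\tag{11}$$

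By (10), for $k>k_1$,

$$v_{i,k}=s\big(1+(-1)^k\delta\xi_i+\mathcal O(s^2)\big),$$

and the sum in (9) equals $s\big(1+(-1)^k\delta(W^t\xi)_i+\mathcal O(s^2)\big)$. Also $v_{i,k_1}=s(1+\mathcal O(\delta))$. These constants depend only on $W^t$ and $z$.

Thus $\mu_{i,k}=1+\mathcal O(\delta)$ and $0<\beta_{i,k}<C$ for $k\ge k_1$. Since $s^2=o(\delta^2)$, inequality (7) gives

$$\mu_{i,k+1}\mu_{i,k+2}=\frac{1-\delta^2\xi_i^2+\mathcal O(s^2)}{1-\delta^2(W^t\xi)_i^2+\mathcal O(s^2)}\le1-c\delta^2\qquad(k>k_1).$$

Because $\alpha_k/\alpha_{k+1}\to1$, there are constants, now depending on $\tau$, such that

$$\prod_{j=2}^k\beta_{i,j}\le Be^{-ck}.\tag{12}$$

**Separation.** Modulo $2\pi$, the angles (11) have $nN$ limit points. These are separated by at least a constant times $s\delta$, which is much larger than $s^3$. The term $s^3/k$ separates angles that approach the same limit. The first column of $\bar x_k$ has $N$ limit angles. For $n=2$ these are midpoints of pairs of the agents' limits, so they lie outside the closure of (11).

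Exclude countably many values of $\theta_*$, so that the angles at times $1$ and $2$ avoid (11) and all these limit angles. Then perturb the angles at times $3,\dots,k_1$, so that each differs from all other angles and limit angles. This changes finitely many $v$ and $\beta$. All the bounds above survive a sufficiently small perturbation.

Now freeze the angles for $k\ge3$, and take $\varepsilon>0$ small. Only $\theta_{i,2}$ for $i\in S$, and finitely many $v$ and $\beta$, change, and they do so continuously. Hence $0<\beta_{i,k}<C$ for all $k\ge1$, and (12) holds uniformly in $\varepsilon$. Also uniformly in $\varepsilon$,

$$\|e(\theta_{i,k})-e(\theta_{j,l})\|\ge c/k^2\qquad\big(k,l\ge1,\ (j,l)\ne(i,k)\big),\tag{13}$$

whenever $j=i$ or the two agents belong to opposite classes.

### A.3 The second column

Let $Z$ be the set of first columns of critical points of $\varphi$. It is compact and nowhere dense. For a unit vector $y$, the map $Q\mapsto Qy$ from the orthogonal group to the sphere is open, so $\{Q:Qy\in Z\}$ is nowhere dense. We can therefore choose the basis so that none of the $N$ limits of the first column of $\bar x_k$ lies in $Z$.

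All second columns start at the same point. On $S$, let $g_{i,0}$ have first column $-Ge'(0)$ and all other columns zero. On $S'$, let $g_{i,0}$ be a tangent vector of norm $\varepsilon$ supported in the second column and its assigned subspace.

Given $x_{i,k+1}$, choose $g_{i,k+1}$ in the three-dimensional tangent space of the second column, so that

$$\|g_{i,k+1}\|^2=\beta_{i,k+1}\|g_{i,k}\|^2,\qquad g_{i,k+1}\perp m_{i,k},\qquad g_{i,k+1}\perp\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k}).\tag{14}$$

There are only two linear constraints, so this is possible. Then (3) holds and $\langle g_{i,k},\eta_{i,k}\rangle=-\|g_{i,k}\|^2$. By (12),

$$0<\|g_{i,k}\|\le B\varepsilon e^{-ck}\qquad(k\ge1),\tag{15}$$

which also gives Zoutendijk's condition.

Let $y_{i,k}$ and $p_{i,k}$ be the second columns of $x_{i,k}$ and $\alpha_k\eta_{i,k}$. With hats denoting averages, put

$$Y_k^2=\sum_i\|y_{i,k}-\hat y_k\|^2,\qquad E_k^2=\sum_i\|p_{i,k}-\hat p_k\|^2.$$

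**Lemma 2.** There are $A_1,A_2$, depending only on $W^t$ and $z$, such that for small $\tau$ and then small $\varepsilon$, the recursion is well defined and

$$E_k\le A_1\tau^7,\qquad Y_k\le A_2\tau^7,\qquad\|\hat p_k\|\le\tau^2\qquad\text{for all }k.$$

*Proof.* For $k\le k_1$, all three quantities tend to zero with $\varepsilon$. By (15), we may also assume $\alpha_k\|g_{i,k}\|\le\tau^7$ for $k\ge1$. Suppose the bounds hold at some $k\ge k_1$, and write $\sigma=\sigma_2^t$.

The vectors $\sum_jw_{ij}y_{j,k}+p_{i,k}$ have norm $1+\mathcal O(\tau^2)$. Normalizing them multiplies pairwise distances by at most $1+\mathcal O(\tau^2)$. Hence

$$Y_{k+1}\le(1+\mathcal O(\tau^2))(\sigma Y_k+E_k).$$

Let $P$ be the orthogonal projection onto $y_{1,k+1}^\perp$. For small $\tau$ we have $Y_{k+1}\le\tau^5$ and $\|p_{j,k}\|\le2\tau^2$. Since $\mu_{i,k+1}=1+\mathcal O(\tau^5)$,

$$p_{i,k+1}=P\sum_jw_{ij}p_{j,k}+\mathcal O(\tau^7),$$

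with a constant independent of $A_1,A_2$. Therefore $E_{k+1}\le\sigma E_k+\mathcal O(\tau^7)$. Choosing $A_1$ large, and then $A_2$ large, preserves the first two bounds.

Up to errors $\mathcal O(\tau^7)$, the vector $y_{1,k+1}$ is the normalization of $y_{1,k}+p_{1,k}$, and $\hat p_k$ equals $p_{1,k}$. For a unit vector $y$ and $p\perp y$, the projection of $p$ onto $(y+p)^\perp$ has norm $\|p\|/\sqrt{1+\|p\|^2}$. This expression is increasing and 1-Lipschitz in $\|p\|$. Thus

$$\|\hat p_{k+1}\|\le\frac{\tau^2}{\sqrt{1+\tau^4}}+\mathcal O(\tau^7)=\tau^2-\frac{\tau^6}2+\mathcal O(\tau^7)\le\tau^2.\qquad∎$$

The disagreements in the three columns are at most $\mathcal O(G+s)$, $\mathcal O(\tau^7)$ and $\gamma/10$. Hence $\|\hat x_k-\bar x_k\|\le D_k\le\gamma/2$, so $\mathbf x_k\in\mathcal N$ for all $k$.

For $k>k_1$, we have $\alpha_k\|\eta_{i,k}-\eta_{j,k}\|=\mathcal O(\tau^7)$ and $\alpha_k\|\eta_{i,k}\|\ge\tau^6/2$. Thus $\|m_{i,k}\|\le(1+\mathcal O(\tau))\|\eta_{i,k}\|$, which gives (5). Formula (11) gives $\liminf_kD_k>0$.

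### A.4 The local functions

Let $\chi$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. Set $F_{i,k}=\sum_{l\ge k}\alpha_l\|g_{i,l}\|^2$, and $\rho_k=c'/k^2$ for $k\ge1$. Define

$$h_i(x)=\sum_{k\ge0}\chi\Big(\frac{x-x_{i,k}}{\rho_k}\Big)\big(F_{i,k}+\langle g_{i,k},x-x_{i,k}\rangle\big).$$

By (13), we can choose $c'$ independently of $\varepsilon$ so that the supporting balls are disjoint, both for one agent and for agents of opposite classes.

For $k\ge1$, (15) bounds each derivative of the $k$-th term by $\varepsilon e^{-ck}$ times a polynomial in $k$. So $h_i$ is $C^\infty$, with

$$h_i(x_{i,k})=F_{i,k},\qquad\nabla h_i(x_{i,k})=g_{i,k}.$$

The terms with $k\ge1$ have total $C^2$ norm $\mathcal O(\varepsilon)$. The term with $k=0$ has $C^2$ norm $\mathcal O(G)+\mathcal O(\varepsilon)$, where the constant multiplying $G$ does not depend on $\tau$.

For $i=1,2$, let $X_i$ be the union of the closed ball of radius $\rho_0$ about $x_{i,0}$ and the set of points of $\mathcal M$ satisfying both of the following:

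- the first column lies in the closure of $\{e(\theta_{i,k}):k\ge1\}$, taken at $\varepsilon=0$;
- the third column lies on the arc $[-\vartheta_1,\vartheta_1]$.

These compact sets are disjoint and do not depend on $\varepsilon$. Choose a smooth $\psi$ equal to $0$ near $X_1$ and to $1$ near $X_2$. Cut $\varphi$ off outside a neighborhood of $\mathcal M$. With $h=\frac1n\sum_ih_i$, set

$$f_1=h_1+n\psi\,(\varepsilon\varphi-h),\qquad f_2=h_2+n(1-\psi)(\varepsilon\varphi-h),\qquad f_i=h_i\quad(i\ge3).$$

Then $f=\varepsilon\varphi$. For small $\varepsilon$, each $f_i$ agrees with $h_i$ near the iterates of agent $i$. Since $\psi$ is constant on the two initial balls, small $G$ and then small $\varepsilon$ give $L_g\le\ell$.

By induction and (14), DRCGD on these functions generates exactly the constructed sequence. Condition (2) holds because

$$F_{i,k+1}-F_{i,k}=\alpha_k\langle g_{i,k},\eta_{i,k}\rangle<0 .$$

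No cluster point of $\bar x_k$ has its first column in $Z$. Compactness therefore gives $\liminf_k\|\operatorname{grad}f(\bar x_k)\|>0$.

For the variant with $n=2$, choose a smooth function $\varphi_0$ of the first column that vanishes near all the agents' angles and has nonzero angular derivative at the $N$ limit angles of $\bar x_k$. Cut it off away from $\mathcal M$. Decrease $c'$ so that $h_1+h_2$ vanishes near the cluster points of $\bar x_k$. Then $f_1=f_2=h_1+h_2+\varepsilon\varphi_0$ generates the same run and has the stated properties. ∎

## B Proof of Theorem 2

In this appendix, constants may depend on the run but not on $k$. Put $H_k=\max_i\|\eta_{i,k}\|$ and $\Lambda=C+1$.

### B.1 Estimates for each agent

We begin with Al-Baali's induction. Let $q_k=\langle g_{i,k},\eta_{i,k}\rangle/\|g_{i,k}\|^2$. Then $q_0=-1$, and (3) gives $|q_{k+1}+1|\le c_2|q_k|$. Hence $|q_k+1|\le c_2/(1-c_2)<1$ for all $k$. Summing (2), and expanding the square of the direction update, we obtain

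$$\sum_k\alpha_k\|g_{i,k}\|^2<\infty,\qquad \|\eta_{i,k+1}\|^2\le3\|g_{i,k+1}\|^2+\beta_{i,k+1}^2\|m_{i,k}\|^2.\tag{16}$$

For $x\in\mathcal M$ we have $\|\mathcal P_{\mathcal M}(y)-x\|\le2\|y-x\|$. So $\|x_{i,k+1}-x_{i,k}\|\le2(D_k+\alpha_kH_k)$ and $\|\bar x_k-x_{i,k}\|\le2D_k$. The second bound gives

$$\mathcal E_k\le B\big(\max_i\|g_{i,k}\|^2+D_k^2\big).\tag{17}$$

If $\alpha_kH_k\le1$, then (3) gives

$$c\|g_{i,k}\|^2\le\big|\langle g_{i,k+1},\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k})\rangle-\langle g_{i,k},\eta_{i,k}\rangle\big|\le B(D_k+\alpha_kH_k)H_k.$$

Consequently, $\mathcal E_k\to0$ along any subsequence on which

$$\alpha_kH_k^2\to0\qquad\text{and}\qquad D_k^2/\alpha_k\to0.\tag{18}$$

### B.2 Consensus error

Let $\omega=\max_i\sum_j|w_{ij}-\frac1n|\le\sqrt n\sigma_2^t$. By (6),

$$\Big\|\sum_jw_{ij}x_{j,k}-\hat x_k\Big\|\le\omega D_k\le\gamma/4.$$

If $\alpha_kH_k\le\gamma/4$, the points projected in (1) lie within distance $\gamma$ of $\mathcal M$. In that case $D_{k+1}\le2(\omega D_k+\alpha_kH_k)/(1-\gamma)$. Otherwise $D_{k+1}\le\zeta\le4\zeta\alpha_kH_k/\gamma$. In both cases, (6) gives

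$$D_{k+1}\le\frac{D_k}{4\Lambda}+B\alpha_kH_k.\tag{19}$$

### B.3 The case $C\le1$

Sum the second inequality of (16) over $i$, and use $\sum_i\|m_{i,k}\|^2\le\sum_i\|\eta_{i,k}\|^2$. By dominated convergence,

$$\alpha_kH_k^2\le3\sum_{j\le k}\frac{\alpha_k}{\alpha_j}\,\alpha_j\sum_i\|g_{i,j}\|^2\longrightarrow0.$$

For large $k$, (19) gives

$$\frac{D_{k+1}}{\sqrt{\alpha_{k+1}}}\le\frac{D_k}{2\sqrt{\alpha_k}}+B\sqrt{\alpha_k}H_k.$$

So (18) holds along the whole sequence. Each $\|g_{i,k}\|$ is nonincreasing, so (16) also gives $\|g_{i,k}\|^2\le B/\sum_{j\le k}\alpha_j$. The rate follows from (17).

### B.4 The case $\kappa\le1$

We find times at which the direction of agent 1 is small and has been small in the recent past. Gossip then transfers this bound to every agent. Define

$$u_k=\|g_{1,k}\|^2,\qquad T_k=\sum_{j\le k}u_j^{-1},\qquad a_k=u_k\sqrt{T_k}.$$

For large $k$, (5) and (16) give

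$$\frac{\|\eta_{1,k+1}\|^2}{u_{k+1}^2}\le\frac3{u_{k+1}}+\frac{\|\eta_{1,k}\|^2}{u_k^2}.$$

Hence $\|\eta_{1,k}\|\le Ba_k$. Since $u_{k+1}\le Cu_k$ and $u_k\le a_k^2$, we also have

$$a_{k+1}^2=u_{k+1}^2T_k+u_{k+1}\le\Lambda^2a_k^2.$$

Introduce the discounted maxima

$$M_k=\max_{j\le k}\Lambda^{j-k}u_j,\qquad Z_k=\max_{j\le k}\Lambda^{j-k}a_j.$$

Bounding $M_k$ by the corresponding sum, and using (16) and the monotonicity of $\alpha_k$, gives $\sum_k\alpha_kM_k<\infty$.

The $u_k$ are bounded, so $T_k\to\infty$. By the Abel–Dini theorem,

$$\sum_{k\ge1}\frac1{u_kT_k}=\sum_{k\ge1}\frac{T_k-T_{k-1}}{T_k}=\infty .$$

Comparing the two series gives

$$\liminf_k\alpha_kM_ku_kT_k=0.\tag{20}$$

For any integer $l\ge0$, splitting the maximum at $j=k$ gives

$$Z_{k+l}\le\sqrt{T_k}\,\max\{\Lambda^{-l}M_k,\ \Lambda^lu_k\}.$$

Take the least $l\ge0$ with $\Lambda^{2l}\ge M_k/u_k$. Then $\alpha_{k+l}Z_{k+l}^2\le\Lambda^2\alpha_kM_ku_kT_k$. By (20), $\liminf_k\alpha_kZ_k^2=0$.

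For large $k$ and every $i$, we have $\|m_{i,k}\|\le\|m_{1,k}\|+2\omega H_k\le Ba_k+2\omega H_k$. Together with (6) and (19), this gives

$$H_{k+1}\le\frac{H_k}{2\Lambda}+B(1+Z_k),\qquad \frac{D_{k+1}}{\alpha_{k+1}}\le\frac1{2\Lambda}\frac{D_k}{\alpha_k}+BH_k.$$

Since $1+Z_k\le\Lambda(1+Z_{k+1})$, induction yields first $H_k\le B(1+Z_k)$ and then $D_k\le B\alpha_k(1+Z_k)$. Thus (18) holds along any subsequence on which $\alpha_kZ_k^2\to0$. ∎

## C Proof of Theorem 3

Call a family of points, values and gradients $(u,F_u,g_u)$ *$M$-compatible* if, for every pair,

$$\|g_u-g_v\|\le M\|u-v\|,\qquad|F_u-F_v-\langle g_v,u-v\rangle|\le M\|u-v\|^2.$$

We use Wells's extension theorem (Wells, 1973; Azagra et al., 2017, Theorem 3.4). Data on any subset of a Hilbert space extend to a function with $A$-Lipschitz gradient if, for every pair,

$$F_v\le F_u+\tfrac12\langle g_u+g_v,v-u\rangle+\tfrac A4\|u-v\|^2-\tfrac1{4A}\|g_u-g_v\|^2.$$

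Data that are $M$-compatible satisfy this with $A=5M$.

**Lemma 3.** There is a universal $B$ with the following property. For $K\ge2$ and $1\ge a_0\ge a_1\ge\dots>0$, there are unit vectors $g_0,\dots,g_K$ in some $\mathbb R^m$, and values $F_k\in[-B\log K,0]$, such that the points

$$u_0=0,\qquad u_{k+1}=u_k+a_kp_k,\qquad p_k=-\sum_{j\le k}g_j$$

are distinct and $(u_k,F_k,g_k)_{k\le K}$ is $B$-compatible.

*Proof.* All constants in this proof are universal. Replace $a_k$ by $a_K$ for $k>K$.

*A clock.* Set $s_0=0$ and

$$n_k=\#\{j\le k:s_j>s_k-1\},\qquad s_{k+1}=s_k+a_kn_k.$$

Then $s_k\uparrow\infty$. The $l$-th index $j$ counted by $n_k$ has $n_j\ge l$ and $a_j\ge a_k$. Hence $a_kn_k(n_k-1)/2<1$, and so

$$n_k\le2/\sqrt{a_k},\qquad s_{k+1}-s_k\le2\sqrt{a_k}.\tag{21}$$

*The gradients.* Each coordinate will be accelerated and later brought exactly to rest. Put $Q=600$. Let $\phi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\phi=0$ elsewhere. Let $\psi$ be the trapezoidal function that vanishes outside $(2,Q+4)$ and equals $1$ on $[3,Q+3]$.

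Given numbers $\lambda_b\in[0,16/Q]$ for $b=0,1,\dots$, define for $s\ge0$

$$h(s)=\big(\lambda_b\psi(s-b)\big)_b,\qquad \Gamma(s)=h(s)-\sqrt{1-\|h(s)\|^2}\,\big(\phi(s-b)\big)_b.$$

We have $\|h\|^2\le256(Q+2)/Q^2<\frac12$ and $\sum_b\phi(s-b)^2=1$. The two terms of $\Gamma$ have disjoint supports. So $\|\Gamma\|=1$, and $\Gamma$ is $B$-Lipschitz. Set $g_k=\Gamma(s_k)$.

Choose the $\lambda_b$ successively so that $\sum_k(g_k)_b=0$. The negative part of this sum depends only on earlier $\lambda$'s. Let $k_*$ be the last index with $s_{k_*}<b+1$. By (21), at most $4/\sqrt{a_{k_*}}$ of the $s_k$ lie in $(b-1,b+1)$, and at least $Q/(4\sqrt{a_{k_*}})$ lie in $[b+3,b+Q+3]$. The required $\lambda_b$ therefore belongs to $[0,16/Q]$.

It follows that $p_k\ge0$ coordinatewise, and that $(p_k)_b=0$ unless $b-1<s_k<b+Q+4$. The same counting argument gives $(p_k)_b\le4/\sqrt{a_k}$. Each of the last $n_k$ steps adds at least $1/\sqrt2$ in total to coordinates that have not yet started to slow down. Hence

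$$\|p_k\|^2\le B\min\{a_k^{-1},(k+1)^2\},\qquad \|p_k\|_1\ge n_k/\sqrt2.\tag{22}$$

*Compatibility.* Set $F_0=0$ and

$$F_{k+1}=F_k+\tfrac12\langle g_k+g_{k+1},u_{k+1}-u_k\rangle.$$

For $k<l$, let $\Delta=\|u_l-u_k\|_1$. The coordinates are monotone, so $\Delta$ is the $\ell_1$ length of the path from $u_k$ to $u_l$. By (22), $\Delta\ge(s_l-s_k)/\sqrt2>0$.

The vector $u_l-u_k$ has at most $s_l-s_k+Q+6$ nonzero coordinates. Cauchy–Schwarz therefore gives

$$\Delta\min\{1,\Delta\}\le B\|u_l-u_k\|^2.$$

Any two gradients with indices in $[k,l]$ differ by at most $B\min\{1,\Delta\}$. Summing along the path bounds both Taylor remainders by $B\Delta\min\{1,\Delta\}$. This proves compatibility.

*The values.* Put $p_{-1}=0$ and $J_k=\langle p_{k-1},p_k\rangle\ge0$. Then $F_{k+1}-F_k=\frac{a_k}2(J_k-J_{k+1})$, so

$$-2F_k=a_{k-1}J_k+\sum_{j=1}^{k-1}(a_{j-1}-a_j)J_j.$$

By (22) and $\|p_j-p_{j-1}\|=1$, we have $J_j\le B\min\{a_{j-1}^{-1},K^2\}$ for $1\le j\le K$. Therefore

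$$0\le-2F_k\le B+B\int_0^1\min\{a^{-1},K^2\}\,da\le B\log K.$$

Only finitely many coordinates are used up to time $K$. ∎

We now transfer this trajectory to the Stiefel manifold. Fix $B$ from Lemma 3, and set

$$A=5(2B+3),\qquad\delta=\frac1{2\sqrt{\log K}}.$$

Apply the lemma with $a_k=\alpha_k/A$. For a large integer $R$, start from $\theta_0=0$ and $\tilde p_0=-g_0$, and define, coordinatewise,

$$\theta_{k+1}=\theta_k+\arctan(\delta a_k\tilde p_k/R),\qquad \tilde p_{k+1}=-g_{k+1}+\cos(\theta_{k+1}-\theta_k)\,\tilde p_k.\tag{23}$$

As $R\to\infty$, for each $k\le K$,

$$\tilde u_k:=\frac{R\sin\theta_k}\delta\to u_k,\qquad \tilde g_k:=\frac{g_k}{\cos\theta_k}\to g_k.$$

The $u_k$ are distinct. So for large $R$, the data $(\tilde u_k,F_k,\tilde g_k)$ are $2B$-compatible and $\|\tilde g_k\|\le2$.

Add the value $0$ and gradient $0$ at every point whose distance from $\{\tilde u_k\}$ is at least $\sqrt{\log K}$. The enlarged data are $(2B+3)$-compatible, so they extend to a function $F$ with $A$-Lipschitz gradient. Every point either carries zero data or lies within $\sqrt{\log K}$ of some $\tilde u_k$. Hence $\|\nabla F\|\le2A\sqrt{\log K}$ and $|F|\le A\log K$ everywhere.

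Take $r=mR^2$. Give each column its own coordinate plane in $\mathbb R^{2r}$, and divide the columns into $m$ groups of $R^2$. Let $U_b(x)$ be $1/R$ times the sum, over the columns in group $b$, of the second coordinate in that column's plane. The $U_b$ are orthonormal linear functionals. Thus

$$f(x)=\frac{\delta^2}A\,F\big(U(x)/\delta\big)$$

has $L\le1$, $L_f\le1$ and $|f|\le1/4$.

Start every column at angle zero. All agents remain equal, so gossip has no effect. By Lemma 1, (23) and induction, each column in group $b$ has the following data at time $k\le K$:

- its angle is $(\theta_k)_b$;
- its Riemannian gradient component is $\delta(g_k)_b/(AR)$;
- its direction component is $\delta(\tilde p_k)_b/(AR)$.

Indeed, these gradients all have norm $\delta/A$, so each conjugate parameter equals $1$, as (23) requires. Therefore

$$\|\operatorname{grad}f(\bar x_k)\|^2=\frac1{4A^2\log K}\qquad(0\le k\le K).\qquad∎$$
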